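\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dimensionality Reduction in Revealed Preference: A Sharp Quadratic Lower Bound for Data-Independent Linear Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aprem and Krishnamurthy proposed checking the Generalized Axiom of Revealed Preference (GARP) on $T$ observations of $m$ goods after a Johnson--Lindenstrauss projection to $k=O(\log T)$ dimensions, and left the resulting failure rate open. We determine its worst case over all probes and all smooth, strongly concave utility functions with a fixed condition number $\kappa>1$, for $m\ge3$.
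First, the failure rate tends to one if $1\ll k\ll T^2$, and equals $\exp\{-(2\pi^2+o(1))\kappa k/((\kappa-1)^2T^2)\}$ if $1\ll T^2\ll k$.
Second, $O(\ell^2\log(eT/\ell))$ dimensions protect against spurious cycles of length at most $\ell$, and this order is tight for large $\ell$ and $m\ge T$.
Finally, we allow any data-independent linear map and any decision rule that falsely rejects such agents with probability at most $\delta$ and detects each violation of GARP with probability at least $1/2$. As $m,T\to\infty$ and $\delta\to0$, the least possible dimension is $(1+o(1))mK/(m+K)$, where $K=(\kappa-1)^2T^2\log(1/\delta)/(2\pi^2\kappa)$.
\end{abstract}

\section{Introduction}
Revealed preference decides from data alone whether an agent maximizes a utility function. The observer records probes $p_t\in\R^m_+$ and responses $x_t\in\R^m_+$, which form the dataset
\[
\mathcal D=\{(p_t,x_t):t=1,\dots,T\}.
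\]
A \emph{cycle} $\Gamma$ is a cyclically ordered list of two or more distinct observations. We write $\Delta x_t=x_{t^+}-x_t$, where $t^+$ follows $t$ in $\Gamma$. A prime denotes transpose.

\begin{definition}
A cycle is \emph{violating} if $p_t'\Delta x_t\le0$ for all its members, with at least one strict inequality. The dataset satisfies GARP if it has no violating cycle.
\end{definition}

For positive probes, Afriat's theorem \cite{Afr,Var} states that GARP holds exactly when the responses maximize some non-satiated utility function on their budget sets.

Aprem and Krishnamurthy \cite{AK} apply this test to online social media, where every video is a good and $m\gg T$. To lower the cost $mT^2$ of the inner products, they use the binary Johnson--Lindenstrauss (JL) transform of \cite{Ach}:
\begin{equation}\label{eq:JL}
\tilde p_t=\Pi p_t,\qquad \tilde x_t=\Pi x_t,\qquad \Pi\in\R^{k\times m}\text{ with independent equiprobable entries }\pm1/\sqrt k.
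\end{equation}
They take $k$ of order $\log T$ and check GARP on the projected vectors.

\subsection{The Problem: GARP Failure under Dimensionality Reduction}
The JL lemma controls inner products up to an additive error, whereas GARP depends on their signs. A utility maximizer can therefore fail the projected test. In \cite{AK} this probability is estimated by simulation, and its analysis is posed as an open problem. We solve the problem in the worst case over smooth, strongly concave agents, and then ask whether another linear map or decision rule does better. In both cases the critical dimension grows like $T^2$.

Earlier work on dimension addresses different questions. Deb and Pai \cite{DP} study which revealed preference relations can occur with a given number of goods. Crawford and Tian \cite{CT} show that GARP loses empirical content as $m$ grows with $T$ fixed. The JL dimension is optimal for preserving distances \cite{KMN,LN}, and preserving their order can require dimension linear in the number of points \cite{BL}; see also \cite{ACL}. Closest in spirit is Sao \cite{Sao}, who bounds what any decoder can recover about distances and rankings from a linear sketch of Gaussian data. These works do not give a failure rate for GARP.

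The mechanism behind our examples is classical. A small asymmetry of the Slutsky matrix produces long revealed preference cycles \cite{Sha,JJ}, and the angle $\pi/\ell$ governs $\ell$-cyclic monotonicity of linear maps \cite{Asp}. We show that projection creates such an asymmetry, and we control its effect on all cycles at once with the exact constant.

Sec.~\ref{sec:rate} gives the failure rate of the transform \eqref{eq:JL}. Sec.~\ref{sec:opt} gives the lower bound for arbitrary linear maps and a test that attains it. Sec.~\ref{sec:num} evaluates the formulas. The proofs are in the Appendix.

\section{GARP Failure Rate of the JL Transform}\label{sec:rate}
\subsection{System Model}
A dataset with exact ties can lose GARP under an arbitrarily small perturbation. A meaningful failure rate therefore needs some curvature in the utility function.

\begin{definition}
The dataset is \emph{$\kappa$-regular} if there are $\lambda_t>0$ and a $C^2$ function $u$ on $\R^m$ such that
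\[
I\preceq-\nabla^2u\preceq\kappa I,\qquad \nabla u(x_t)=\lambda_tp_t\quad(t=1,\dots,T).
\]
\end{definition}

Then $x_t$ maximizes $u$ subject to $p_t'x\le p_t'x_t$, and GARP holds. An example is the Cobb--Douglas agent $u(x)=\kappa\sum_i\log x^i$ with responses in $[1,\sqrt\kappa]^m$, where each summand is continued outside $[1,\sqrt\kappa]$ with constant second derivative.

Throughout, $\kappa>1$ is fixed, and $c,C$ denote positive constants that may depend on $\kappa$. Put
\begin{equation}\label{eq:const}
\gamma=\frac{\kappa-1}{\sqrt\kappa},\qquad \eps=\frac{2\pi}{\gamma T}.
\end{equation}
The \emph{failure rate} $F(k,T,m)$ is the supremum, over $\kappa$-regular datasets, of the probability that the projected dataset \eqref{eq:JL} violates GARP. The dataset is fixed before $\Pi$ is drawn.

\subsection{The Failure Rate}
Theorem~\ref{thm:rate} locates the threshold and gives the exponent above it. It is proved in Appendix~\ref{app:rate}.

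\begin{theorem}\label{thm:rate}
The following hold uniformly in $m\ge3$.
\begin{enumerate}
\item If $T\to\infty$ and $k/T^2\to\infty$, then
\[
F(k,T,m)=\exp\Big\{-(1+o(1))\frac{2\pi^2\kappa}{(\kappa-1)^2}\,\frac{k}{T^2}\Big\}.
\]
\item If $k\to\infty$ and $k/T^2\to0$, then $F(k,T,m)\to1$. When $3$ divides $m$, this already holds for the Cobb--Douglas agent above, with a constant budget and suitable positive probes.
\end{enumerate}
\end{theorem}

The exponent in the first statement is $k\eps^2/2$. To see where $T^2$ comes from, note that the projected test treats $\Pi'\Pi\nabla u$ as the marginal utility. This vector field is in general not a gradient, and its integral around a loop is of order $k^{-1/2}$. Concavity gives a loop of $T$ evenly spaced observations a slack of order only $1/T$.

\subsection{Short Cycles}
The logarithmic dimension of \cite{AK} is enough if only cycles of bounded length are checked, as in the weak axiom. Theorem~\ref{thm:short}, proved in Appendix~\ref{app:short}, interpolates between $\log T$ and $T^2$.

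\begin{theorem}\label{thm:short}
There are $c,C$ such that the following hold for the transform \eqref{eq:JL} and $2\le\ell\le T$.
\begin{enumerate}
\item If $k\ge C\ell^2\log(eT/\ell)$, each $\kappa$-regular dataset acquires a violating cycle of length at most $\ell$ with probability at most $0.1$.
\item If $\ell\ge C$, $m\ge T$ and $C\le k\le c\ell^2\log(eT/\ell)$, some $\kappa$-regular dataset acquires one with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\section{Optimal Dimension for Arbitrary Linear Maps}\label{sec:opt}
\subsection{The Lower Bound}
One might hope to avoid Theorem~\ref{thm:rate} with a better matrix, or by forgiving small violations. The next definition allows both.

\begin{definition}
A \emph{$k$-dimensional test} consists of a random matrix $\Pi\in\R^{k\times m}$, independent of the data, and a possibly randomized decision rule that sees $\Pi$ and all pairs $(\Pi p_t,\Pi x_t)$. It has \emph{level} $\delta$ if it rejects each $\kappa$-regular dataset with probability at most $\delta$, and rejects each dataset violating GARP with probability at least $1/2$. Let $k^*(m,T,\delta)$ be the least dimension of such a test.
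\end{definition}

\begin{theorem}\label{thm:opt}
As $m,T\to\infty$ and $\delta\to0$, at any relative rates,
\begin{equation}\label{eq:opt}
\boxed{\;k^*(m,T,\delta)=(1+o(1))\frac{mK}{m+K},\qquad K=\frac{(\kappa-1)^2}{2\pi^2\kappa}\,T^2\log\frac1\delta.\;}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. If $m=O(T^2)$, then $k^*=(1-o(1))m$, so essentially no reduction is possible. If $m\gg K$, the binary transform with the decision rule below is optimal, including the constant. Independence from the data matters here: projecting onto the span of the responses preserves every $p_t'x_s$ in at most $T$ dimensions.

\subsection{A Decision Test that Attains the Bound}
For multipliers $\lambda_t>0$, define
\begin{equation}\label{eq:y}
a_t=\frac{\kappa x_t+\lambda_tp_t}{\kappa-1},\qquad
b_t=-\frac{\sqrt\kappa\,(x_t+\lambda_tp_t)}{\kappa-1},\qquad y_t=(a_t,b_t).
\end{equation}
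The vector $\tilde y_t=(\Pi a_t,\Pi b_t)$ can be computed from $\lambda_t$ and the projected data. Fix $\eta\in(0,1)$. The test accepts if there are $u_t\in\R$ and $\lambda_t>0$ with
\begin{equation}\label{eq:test}
u_s-u_t-\lambda_t\tilde p_t'(\tilde x_s-\tilde x_t)+\frac\eta8\|\tilde y_s-\tilde y_t\|^2\le0\qquad\text{for all }s,t.
\end{equation}
These are the Afriat inequalities with a quadratic penalty, and they are convex in the unknowns. We use two projections, each with an \emph{effective dimension} $\bar k$:
\begin{itemize}
\item[(P1)] The binary transform \eqref{eq:JL}, with $\bar k=k$.
\item[(P2)] $\Pi=\sqrt{m/k}\,U'$, where $U$ is a uniformly random $m\times k$ matrix with orthonormal columns, with $\bar k=km/(m-k)$. Here $k/m$ stays in a fixed compact subset of $(0,1)$, on which constants may depend.
\end{itemize}

\begin{theorem}\label{thm:test}
Use (P1) or (P2), and let $T\to\infty$ and $\bar k/T^2\to\infty$. Uniformly over datasets, the test \eqref{eq:test}
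\begin{enumerate}
\item rejects a $\kappa$-regular dataset with probability at most $\exp\{-((1-\eta)^2-o(1))\bar k\eps^2/2\}$;
\item accepts a dataset violating GARP with probability $o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. A union bound over pairs of observations would lose a factor $\log T$. We instead approximate every cycle by one of boundedly many coarse cycles, chosen before $\Pi$ is drawn.

\section{Numerical Illustration}\label{sec:num}
With the accuracy parameters of \cite{AK} and $2T$ vectors, the JL rule gives $k\approx1136\log(2T)$. The table compares this with the leading term $K$ of \eqref{eq:opt} for $\kappa=4$ and $\delta=0.1$. The entries evaluate an asymptotic formula and are not finite-sample guarantees.
\begin{center}
\begin{tabular}{lrrrr}
\toprule
$T$ & $15$ & $100$ & $1000$ & $10000$\\
\midrule
JL rule & $3900$ & $6000$ & $8600$ & $11000$\\
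$K$ & $59$ & $2600$ & $2.6\times10^5$ & $2.6\times10^7$\\
\bottomrule
\end{tabular}
\end{center}
The YouTube experiment of \cite{AK} has $T=15$, so its success is consistent with our results. The two rows cross near $T=160$.

\section{Conclusion}
For smooth, strongly concave agents and worst-case probes, the JL transform preserves GARP at dimension of order $T^2$. Theorem~\ref{thm:opt} gives the asymptotically exact dimension for every data-independent linear test that must detect all violations. Particular probe designs, or tests that need only detect large violations, may require far fewer dimensions. Nonlinear maps and maps that vary with $t$ are not covered.

\appendix
\subsection{Three Lemmas}
Put $E=\Pi'\Pi-I$ and $\ip{E}{A}=\tr(E'A)$. Define the seminorm $\sigma(A)=\sqrt2\,\|(A+A')/2\|_F\le\sqrt2\|A\|_F$.

\begin{lemma}\label{lem:tail}
For (P1) and (P2), every fixed matrix $A$ and all sufficiently small $z>0$,
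\[
\Pr\{|\ip EA|>z\sigma(A)\}\le C\exp\{-(1-C\sqrt z)\,\bar kz^2/2\}.
\]
\end{lemma}
\begin{proof}
We may assume that $A$ is symmetric and $\|A\|_F=1$, so that $\sigma(A)=\sqrt2$.

For (P1), $\ip EA$ is the average of $k$ independent copies of $X=r'Ar-\tr A$, where $r$ is a vector of random signs. We have $\Ex X=0$ and $\Ex X^2\le2$. Hypercontractivity gives $\|X\|_q\le(q-1)\|X\|_2$ for $q\ge2$ \cite[Ch.~9]{OD}. Bernstein's inequality under moment conditions \cite[Sec.~2.8]{BLM} then gives the bound $2\exp\{-kz^2/(2+Cz)\}$.

For (P2), let $\alpha=k/m$, $P=UU'$ and $f=\|U'AU\|_F$. Computing in an eigenbasis of $A$,
\[
\Ex f^2=\Ex P_{11}^2-\Ex P_{12}^2+(\tr A)^2\,\Ex P_{12}^2\ge\alpha^2-1/m.
\]
The function $f$ is $2$-Lipschitz in $U$ for the Frobenius norm. Concentration on $SO(m)$ \cite[Ch.~5]{Mec} gives $\Pr\{|f-\Ex f|>s\}\le Ce^{-cms^2}$. Hence the event $\mathcal G=\{f\ge\alpha-\sqrt z\}$ fails with probability at most $Ce^{-cmz}\le Ce^{-\bar kz^2}$.

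Let $G$ be a standard Gaussian $k\times m$ matrix. Then $G'G$ has the law of $U\Omega U'$, where $\Omega$ is a copy of $GG'$ independent of $U$. Moreover,
\[
\ip{U\Omega U'-kI}{A}=k\ip EA+\ip{\Omega-mI}{U'AU}.
\]
Apply the chi-square moment generating function to the left side and, given $U$, to the last term. For small $|\theta|$ this gives
\[
e^{k\theta^2(1+O(\theta))}=\Ex\big[e^{\theta k\ip EA}\,e^{m\theta^2f^2(1+O(\theta))}\big].
\]
Therefore $\Ex[e^{\theta k\ip EA};\mathcal G]\le\exp\{k\theta^2(1-\alpha+C|\theta|+C\sqrt z)\}$. Markov's inequality with $\theta=\pm z/(\sqrt2(1-\alpha))$ finishes the proof.
\end{proof}

For any dataset and any $\lambda_t>0$, put $g_t=-\lambda_tp_t$. By \eqref{eq:y}, $x_t=a_t+b_t/\sqrt\kappa$ and $g_t=a_t+\sqrt\kappa\,b_t$. Such changes of variables are standard in smooth convex interpolation \cite{THG}. A bar denotes the midpoint of an edge, as in $\bar b_t=(b_t+b_{t^+})/2$. For a cycle $\Gamma$, or any closed walk, define
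\[
S(\Gamma)=\sum\lambda_tp_t'\Delta x_t,\qquad W(\Gamma)=\sum\|\Delta y_t\|^2,\qquad A(\Gamma)=\sum\bar b_t\,\Delta a_t'.
\]
Let $\tilde S,\tilde W$ be the same quantities for the projected data. A violating cycle has $S<0$ for every $\lambda$, and likewise for the projected data and $\tilde S$.

By telescoping, $\sum\bar a'E\Delta a=\sum\bar b'E\Delta b=0$ and $\sum\bar a'E\Delta b=-\sum\bar b'E\Delta a$. Substituting $g=\bar g-\Delta g/2$ into $\tilde S-S=-\sum g'E\Delta x$ gives
\begin{equation}\label{eq:err}
\tilde S(\Gamma)-S(\Gamma)=\tfrac12\sum\Delta g_t'E\,\Delta x_t-\gamma\ip{E}{A(\Gamma)}.
\end{equation}

\begin{lemma}\label{lem:slack}
For a $\kappa$-regular dataset with its multipliers, and a cycle of length $\ell$,
\[
S(\Gamma)\ge\frac{W(\Gamma)}2,\qquad \sigma(A(\Gamma))\le\frac{W(\Gamma)}{4\sin(\pi/\ell)}.
\]
\end{lemma}
\begin{proof}
The function $f(x)=-u(x)-\|x\|^2/2$ is convex with $(\kappa-1)$-Lipschitz gradient, and $\nabla f(x_t)=\gamma b_t$. By \cite[Thm.~2.1.5]{Nes},
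\[
f(x_{t^+})-f(x_t)\ge\gamma b_t'\Delta x_t+\frac{\gamma^2\|\Delta b_t\|^2}{2(\kappa-1)}.
\]
Sum over $\Gamma$ and use $\sum b'\Delta b=-\frac12\sum\|\Delta b\|^2$. This gives $\sum b'\Delta a\le0$. The same inequality for the reversed cycle reads $\sum a'\Delta b\le0$, after summation by parts. Hence
\[
S=\tfrac12W-\kappa^{-1/2}\sum a'\Delta b-\kappa^{1/2}\sum b'\Delta a\ge\tfrac12W.
\]
Since $\tr A=\sum b'\Delta a+\frac12\sum\Delta a'\Delta b=-\sum a'\Delta b-\frac12\sum\Delta a'\Delta b$, the two inequalities also give $|\tr A|\le W/4$.

Translating $b$ does not change $A$, so assume that $b$ has mean zero on $\Gamma$. On the $j$th Fourier mode, taking midpoints multiplies the norm by $|\cos(\pi j/\ell)|$, and differencing multiplies it by $2|\sin(\pi j/\ell)|$. This yields the Wirtinger inequality $\sum\|\bar b\|^2\le\frac14\cot^2(\pi/\ell)\sum\|\Delta b\|^2$. By Cauchy--Schwarz, the nuclear norm of $A$ is at most $\frac14W\cot(\pi/\ell)$.

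Let the positive and negative eigenvalues of $(A+A')/2$ sum to $s_+$ and $-s_-$. Then
\[
\sigma(A)^2\le2(s_+^2+s_-^2)=(s_++s_-)^2+(\tr A)^2\le\frac{W^2}{16}\big(\cot^2(\pi/\ell)+1\big).\qedhere
\]
\end{proof}

Next we coarsen a cycle $\Gamma$ of length $\ell$. Fix a starting point. At level $j\ge0$, cut $\Gamma$ into $\lfloor\ell/2^j\rfloor$ consecutive \emph{blocks} of size $2^j$, the last of which also takes the remainder. A \emph{representative} of a block $B$ is any observation $\nu$, possibly outside $\Gamma$, with
\[
\|y_\nu-y_t\|\le2\operatorname{diam}\{y_s:s\in B\}\qquad\text{for all }t\in B.
\]
Given a choice of representatives, let $\Gamma_j$ be the closed walk through those of level $j$. Then $A(\Gamma_0)=A(\Gamma)$, and $A(\Gamma_j)=0$ when $2^{j+1}>\ell$. Put $n_j=T/2^j$. The first part of the next lemma adapts the density nets of \cite{CDG}.

\begin{lemma}\label{lem:chain}
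For arbitrary $y_1,\dots,y_T$:
\begin{enumerate}
\item There are sets $N_j$ of at most $n_j$ observations that contain a representative of every level-$j$ block of every cycle.
\item For any representatives, $A(\Gamma_j)-A(\Gamma_{j+1})=\sum_QA(Q)$. The sum is over at most $n_j$ quadrilaterals, whose vertices are representatives of levels $j$ and $j+1$, and $\sum_Q\|A(Q)\|_F\le C2^jW(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) List all sets of at least $2^j$ observations by nondecreasing diameter. Keep a set if it is disjoint from those already kept, and put one of its members in $N_j$. At most $n_j$ sets are kept. Every level-$j$ block meets a kept set of no larger diameter, whose chosen member therefore represents it.

2) Assume $2^{j+1}\le\ell$, since otherwise both terms vanish. Each block of level $j+1$ is the union of two or three blocks of level $j$, and we call it their parent. For cyclically consecutive level-$j$ blocks $B,B^+$, let $Q$ visit the representatives of $B$, of $B^+$, of the parent of $B^+$, and of the parent of $B$. Reversing an edge negates its contribution to $A$. The edges between the two levels thus cancel, which proves the identity.

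Consider the path along $\Gamma$ that covers the one or two parents used by $Q$, and let $\Lambda$ be its length in the variables $y$. Then $\operatorname{diam}Q\le5\Lambda$, so translation invariance gives $\|A(Q)\|_F\le4(5\Lambda)^2$. The path has fewer than $2^{j+3}$ edges, so $\Lambda^2\le2^{j+3}\sum_{\rm path}\|\Delta y\|^2$. Each edge of $\Gamma$ lies on at most four of these paths.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}
For fixed $\lambda$, the system \eqref{eq:test} consists of difference constraints. It is feasible exactly when $\tilde S(\Gamma)\ge\eta\tilde W(\Gamma)/8$ for every cycle. Put $\rho^2=\bar k\eps^2$, so that $\rho\to\infty$. Every use of Lemma~\ref{lem:tail} in this proof has $z=O(T^{-1/2})$.

For each pair $s,t$, take an orthonormal basis $(e_i)$ of $\operatorname{span}(p_s,p_t,x_s,x_t)$. Apply Lemma~\ref{lem:tail} to all matrices $e_ie_l'$ with $z=T^{-1/2}$. Outside an event of probability at most $CT^2e^{-cT\rho^2}\le e^{-\rho^2}$, we obtain
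\begin{equation}\label{eq:local}
\Big|\sum\Delta g_t'E\Delta x_t\Big|+|\tilde W-W|\le CzW=o(1)W
\end{equation}
simultaneously for all cycles and all $\lambda$.

\emph{Statement 1.} Use the multipliers of the regular dataset and representatives from the sets $N_j$. Fix a large constant $n\ge8$, and choose $J$ with $n\le n_J<2n$. Consider two events.
\begin{itemize}
\item For every $j<J$ and every quadrilateral $Q$ on $N_j\cup N_{j+1}$, we have $|\ip E{A(Q)}|\le\eps\sqrt{n_j}\,\sigma(A(Q))$. This fails with probability at most $C\sum_{j<J}n_j^4e^{-\rho^2n_j/4}\le e^{-\rho^2}$.
\item For every closed walk $\Gamma^*$ on $N_J$ with at most $2n$ steps, we have $|\ip E{A(\Gamma^*)}|\le(1-\eta)\eps\,\sigma(A(\Gamma^*))$. The number of such walks is bounded in terms of $n$. So this fails with probability at most $\exp\{-((1-\eta)^2-o(1))\rho^2/2\}$.
\end{itemize}
Suppose that both hold, and let $\Gamma$ be any cycle. By Lemma~\ref{lem:chain},
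\[
|\ip E{A(\Gamma)-A(\Gamma_J)}|\le C\eps W\sum_{j<J}2^j\sqrt{n_j}\le\frac{C\eps TW}{\sqrt n}.
\]
By Lemmas~\ref{lem:slack} and~\ref{lem:chain},
\[
\sigma(A(\Gamma_J))\le\frac{W}{4\sin(\pi/T)}+C2^JW\le\frac{TW}{4\pi}\Big(1+\frac Cn+o(1)\Big).
\]
Since $\gamma\eps T=2\pi$, these bounds combine to
\[
\gamma|\ip E{A(\Gamma)}|\le\frac W2\Big(1-\eta+\frac C{\sqrt n}+o(1)\Big).
\]
Choose $n$ so that $C/\sqrt n\le\eta/4$. Then \eqref{eq:err}, \eqref{eq:local} and $S\ge W/2$ give $\tilde S\ge(3\eta/8-o(1))W\ge\eta\tilde W/8$. The test accepts.

\emph{Statement 2.} Fix a violating cycle $\Gamma$, and represent each block by its first member. This choice is valid for every $\lambda$, so the vertices of the quadrilaterals do not depend on $\lambda$. The row and column spaces of each $A(Q)$ lie in the span of the four probes and four responses at its vertices.

For each quadrilateral of level $j$, take an orthonormal basis of this span. Apply Lemma~\ref{lem:tail} to all matrices $e_ie_l'$ with $z_j=\eps\sqrt{n_j/\rho}$. Only levels with $n_j\ge2$ occur, so the total failure probability is at most $C\sum_jn_je^{-\rho n_j/4}=o(1)$. Outside this event, for all $\lambda$,
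\[
|\ip E{A(\Gamma)}|\le CW\sum_j2^jz_j\le C\rho^{-1/2}W.
\]
Now $S(\Gamma)<0$, \eqref{eq:err} and \eqref{eq:local} give $\tilde S(\Gamma)<\eta\tilde W(\Gamma)/8$ for all $\lambda$. The test rejects. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
If \eqref{eq:test} is feasible, then $\tilde S\ge0$ on all cycles and the projected data satisfy GARP. The upper bound in statement 1 thus follows from Theorem~\ref{thm:test} by letting $\eta\to0$.

For the lower bounds we must make every term of a cycle negative, and not only their sum. Let $v$ be a smooth function on an open subset of $\R^3$. Let $\omega(\theta)$ be a smooth $2\pi$-periodic curve in a level set of $v$, along which $\nabla v\ne0$. For symmetric $3\times3$ matrices $B$, define
\[
L(B)=\int_0^{2\pi}\nabla v(\omega)'B\dot\omega\,d\theta,\qquad D=-\frac12\int_0^{2\pi}\dot\omega'\nabla^2v(\omega)\dot\omega\,d\theta.
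\]

\begin{lemma}\label{lem:loop}
If $L(B)+D<0$, then $B$ has a neighbourhood $\mathcal U$ with the following property. For all large $\ell$ and $h=2\pi/\ell$, there is a loop of points $\hat x_1,\dots,\hat x_\ell$ within $O(h)$ of the curve such that
\[
\nabla v(\hat x_t)'(I+h\tilde B)\Delta\hat x_t<0\qquad\text{for all $t$ and all }\tilde B\in\mathcal U.
\]
\end{lemma}
\begin{proof}
The function $\phi=\nabla v(\omega)'B\dot\omega-\frac12\dot\omega'\nabla^2v(\omega)\dot\omega$ has mean $\phi_0<0$. Choose a periodic $\psi$ with $\dot\psi=\phi_0-\phi$. Set
\[
X_h=\omega+h\psi\,\frac{\nabla v(\omega)}{\|\nabla v(\omega)\|^2},\qquad \hat x_t=X_h(th).
\]
Then $v(X_h)=\mathrm{const}+h\psi+O(h^2)$ in the $C^1$ norm. Hence $v(\hat x_{t+1})-v(\hat x_t)=h^2\dot\psi+O(h^3)$ and $\Delta\hat x_t=h\dot\omega+O(h^2)$, with functions evaluated at $th$. By Taylor's formula, the quantity in the lemma equals
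\[
h^2\big[\phi_0+\nabla v(\omega)'(\tilde B-B)\dot\omega\big]+O(h^3).\qedhere
\]
\end{proof}

\emph{The agent.} Let $H=\operatorname{diag}(1,\kappa,1)$, $x^\circ=(2,2,2)'$ and $w=(2,2\sqrt\kappa,M)'$, where $M$ is a large constant. Put
\[
v(x)=w'(x-x^\circ)-\tfrac12(x-x^\circ)'H(x-x^\circ).
\]
The curve
\[
\omega(\theta)=x^\circ+\Big(\cos\theta,\ \frac{\sin\theta}{\sqrt\kappa},\ M-\sqrt{M^2+4\cos\theta+4\sin\theta-1}\Big)'
\]
lies in $\{v=0\}$, and both $\omega$ and $\nabla v(\omega)$ are positive. With $B_0=e_1e_2'+e_2e_1'$ in the standard basis, direct integration gives $L(B_0)=\pi\gamma$ and $D=\pi+O(M^{-2})$.

Split the $m$ goods into three nonempty groups. Let the columns of $V\in\R^{m\times3}$ be their normalized indicator vectors. Points $\hat x_t$ near the curve give the positive dataset $x_t=V\hat x_t$, $p_t=V\nabla v(\hat x_t)$. It is $\kappa$-regular, with $u(x)=v(V'x)-\frac12\|x-VV'x\|^2$. Moreover,
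\[
\tilde p_t'\Delta\tilde x_t=\nabla v(\hat x_t)'(I+\hat E)\Delta\hat x_t,\qquad \hat E=V'EV.
\]
The matrix $\hat E$ is the average of $k$ independent copies of $\xi\xi'-I$, where $\xi=V'r$ and $r$ is a vector of random signs. The coordinates of $\xi$ are independent, symmetric and $1$-subgaussian, with unit variance. All estimates below are therefore uniform in $m$.

\emph{Lower bound in statement 1.} Fix $\eta>0$. For large $M$, Lemma~\ref{lem:loop} applies to $B=-(1+\eta)B_0/\gamma$. Take $\ell=T$, so that $h=\gamma\eps$. The projected loop is violating whenever $\hat E/h\in\mathcal U$.

Put $s=-(1+\eta)\eps$. Let $\Pr_s$ be the law obtained by tilting each row of $\Pi$ by $e^{s\xi_1\xi_2}/Z$, where $\log Z=s^2/2+O(|s|^3)$. Before tilting, $\xi_1\xi_2$ has unit variance and is uncorrelated with each $\xi_i^2$, with $\xi_1\xi_3$ and with $\xi_2\xi_3$. So the tilted mean of $\xi\xi'-I$ is $sB_0+O(s^2)$, and its entries have bounded variance.

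Since $kh^2\to\infty$, Chebyshev's inequality gives $\hat E/h\to B$ in $\Pr_s$-probability. Hence, with $\Pr_s$-probability tending to one, the loop is violating and
\[
\frac{d\Pr}{d\Pr_s}=\exp\{-ks\hat E_{12}+k\log Z\}=\exp\{-(1+o(1))ks^2/2\}.
\]
Thus $F\ge\exp\{-((1+\eta)^2+o(1))k\eps^2/2\}$. Let $\eta\to0$.

\emph{Statement 2.} This part uses only $L(B_0)\ne0$. The variance of $L(\xi\xi'-I)$ is at least $L(B_0)^2$. For $\tau\in(0,1)$, the Berry--Esseen and Chebyshev inequalities give
\[
|L(\sqrt k\hat E)|\ge\tau\quad\text{and}\quad\|\sqrt k\hat E\|_F\le1/\tau
\]
with probability at least $1-C\tau-C/\sqrt k$. Fix $\Lambda\ge1$ with $\Lambda\tau/(2\pi)>D$, and put $\ell=\lceil\Lambda\sqrt k\rceil$ and $h=2\pi/\ell$. On this event, $\hat E/h$ lies in the fixed compact set
\[
\{B:\ |L(B)|\ge\Lambda\tau/(2\pi),\ \|B\|_F\le\Lambda/\tau\}.
\]
Reversing the curve negates $L$ and preserves $D$. So Lemma~\ref{lem:loop} applies at every point of this set, for one of the two orientations. Take a finite subcover by the neighbourhoods $\mathcal U$, and let the dataset consist of the corresponding loops. It has $O_\tau(\sqrt k)\le T$ observations, and we repeat one of them to reach $T$. On the event above, some projected loop is violating. Letting $\tau\to0$ proves $F\to1$.

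For the Cobb--Douglas agent, use three equal groups and $v(x)=\sum_{i=1}^3\log x^i$. Multiply both $x_t$ and $p_t$ by $\sqrt{m/3}$. Then each entry of $x_t$ is a coordinate of $\hat x_t$, we have $p_t^i=1/x_t^i$, and the budget is $p_t'x_t=m$. Choose $\omega$ in a level set of $v$ inside $(1,\sqrt\kappa)^3$, so that $(\omega_1,\omega_2)$ traces a small counterclockwise circle in $\{\omega_1>\omega_2\}$. By Green's theorem,
\[
L(B_0)=\oint\frac{d\omega_2}{\omega_1}+\frac{d\omega_1}{\omega_2}=\iint(\omega_2^{-2}-\omega_1^{-2})\,d\omega_1d\omega_2>0,
\]
and the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:short}}\label{app:short}
\emph{Statement 1.} For $2^j\le\ell$, let $z_j=C_0\sqrt{\log(en_j)/k}$, where $C_0$ is a large constant. Since $\log(eT)\le\ell^2\log(eT/\ell)$, all $z_j$ are small when the constant in the hypothesis is large. Apply Lemma~\ref{lem:tail} with $z_j$ to every quadrilateral on $N_j\cup N_{j+1}$, and derive the inequality in \eqref{eq:local} with $z=z_0$. The failure probability is at most $C\sum_jn_j^4(en_j)^{-C_0^2/4}\le0.1$. Otherwise, \eqref{eq:err} and Lemma~\ref{lem:chain} show that every cycle of length at most $\ell$ satisfies
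\[
|\tilde S-S|\le CW\sum_{2^j\le\ell}2^jz_j\le CC_0W\ell\sqrt{\log(eT/\ell)/k}\le W/2.
\]
By Lemma~\ref{lem:slack}, $\tilde S\ge0$ on these cycles.

\emph{Statement 2.} Use the tilting argument of Appendix~\ref{app:rate} with $m=3$ and $\eta=1$. It gives a constant $C_1\ge3$ such that, whenever $l\ge C_1$ and $k\ge C_1l^2$, the loop of length $l$ becomes violating with probability at least $q=e^{-C_1k/l^2}$. Take $l=\min\{\ell,\lfloor\sqrt{k/C_1}\rfloor\}$.

Place $\lfloor T/l\rfloor$ copies of this loop on disjoint triples of goods, and pad with repeated observations. The utility is the sum of $v$ over the triples, plus $-\frac12(x^i-1)^2$ for each unused good. During each loop, all other goods have zero probe and stay at the positive maximizer of their own summand. This dataset is $\kappa$-regular. The loops use disjoint columns of $\Pi$, so they become violating independently. It suffices to show that $\lfloor T/l\rfloor q\ge3$ when $c$ is small.

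If $l=\ell$, then $\log(eT/\ell)\ge C_1/c$ and $q\ge(eT/\ell)^{-cC_1}$. If $l<\ell$, then $q\ge e^{-4C_1^2}$, while $k\le c\ell^2\log(eT/\ell)\le cT^2$ gives $T/l\ge\sqrt{C_1/c}$. The claim follows in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Note that $K\eps^2=2\log(1/\delta)$.

\emph{Upper bound.} Passing to subsequences, we may assume that $m/K$ converges in $[0,\infty]$. Put $K_\eta=K/(1-\eta)^3$. If the limit is $0$, take $\Pi=I$ and check GARP directly. If it is $\infty$, use (P1) with $k=\lceil K_\eta\rceil$. Otherwise use (P2) with $k=\lceil mK_\eta/(m+K_\eta)\rceil$. In the last two cases $\bar k\ge K_\eta$, so by Theorem~\ref{thm:test} the test \eqref{eq:test} eventually has level $\delta$. Let $\eta\to0$.

\emph{Lower bound.} We randomize the input by a rotation, as is usual for linear sketches \cite{KMN,LNW}. Fix $\eta\in(0,1/3)$. Suppose that along a subsequence there are tests of level $\delta$ with
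\[
k=\Big\lfloor(1-3\eta)\frac{mK}{m+K}\Big\rfloor.
\]
This covers smaller dimensions, since zero rows can be added. Put $n=m-1$ and $d=n-k$. Then $k\to\infty$, $d\ge3\eta m-1$, and eventually
\begin{equation}\label{eq:kn}
kn/d=(1/k-1/n)^{-1}\le(1-3\eta)K.
\end{equation}

\emph{Step 1: two random datasets.} Let $v_3=(1,\dots,1)'/\sqrt m$, and let $(v_1,w)$ be a uniformly random orthonormal pair in $v_3^\perp$. With $\beta=(1+\eta)\eps$, consider the hypotheses
\[
H_0:\ v_2=w,\qquad\qquad H_1:\ v_2=w-\beta v_1.
\]
Put $h=2\pi/T$. Under both hypotheses, define
\begin{align*}
x_t&=\cos(th)\,v_1+\kappa^{-1/2}\sin(th)\,v_2+(M+\psi_t/M)\,v_3,\\
p_t&=-\cos(th)\,v_1-\kappa^{1/2}\sin(th)\,v_2+(M-\psi_t/M)\,v_3,
\end{align*}
with the same deterministic numbers $\psi_t$ and $M$, chosen as follows.

Under $H_1$ we have $\|v_2\|^2=1+\beta^2$ and $v_1'v_2=-\beta$. On the cycle $(1,\dots,T)$, the contribution $\phi_t$ of $v_1,v_2$ to $p_t'\Delta x_t$ is therefore deterministic. Its average over $t$ is
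\[
\phi_0=\tfrac12\big[(2+\beta^2)(1-\cos h)-\beta\gamma\sin h\big]=-\tfrac12(\eta+o(1))h^2<0.
\]
Choose $\psi$ with $\Delta\psi_t=\phi_0-\phi_t$. Then $p_t'\Delta x_t=\phi_0-\psi_t\Delta\psi_t/M^2$ under $H_1$. Take $M$ so large that these numbers are negative, and that all probes and responses are positive under both hypotheses.

Under $H_1$ the dataset always violates GARP. Under $H_0$ it is always $\kappa$-regular, since $p_t=\nabla u(x_t)$ for
\[
u(x)=2Mv_3'x-\tfrac12\|x\|^2-\tfrac12(\kappa-1)(v_2'x)^2.
\]
Hence $\Pr_0\{\text{reject}\}\le\delta$ and $\Pr_1\{\text{reject}\}\ge1/2$.

\emph{Step 2: reduction to one scalar.} Condition on $\Pi$. Let $\mathcal Z$ be a $k$-dimensional subspace of $v_3^\perp$ that contains the projections of the rows of $\Pi$ onto $v_3^\perp$. Write $P_{\mathcal Z}$ for the orthogonal projection onto it. The projected data are the same function of $(v_1,P_{\mathcal Z}v_2)$ under both hypotheses, so we may reveal this pair to the decision rule.

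Put $q=\|P_{\mathcal Z}v_1\|$ and $\mathcal Z_0=\mathcal Z\cap v_1^\perp$. Almost surely $0<q<1$, and $\mathcal Z$ is the orthogonal sum of $\mathcal Z_0$ and the line through
\[
f=P_{\mathcal Z}v_1/q=qv_1+\sqrt{1-q^2}\,e,
\]
where $e$ is a unit vector orthogonal to $v_1$, $v_3$ and $\mathcal Z_0$. Under both hypotheses, $P_{\mathcal Z_0}v_2=P_{\mathcal Z_0}w$. Condition on this vector and on $v_1$, and put $r=(1-\|P_{\mathcal Z_0}w\|^2)^{1/2}$.

Then $e'w=rY$, where $Y$ is one coordinate of a uniform unit vector in $\R^d$. Its density is proportional to $(1-Y^2)^{(d-3)/2}$. The only remaining observation is
\[
\frac{f'v_2}{r\sqrt{1-q^2}}=\begin{cases}Y&\text{under }H_0,\\ Y-\mu&\text{under }H_1,\end{cases}
\qquad\text{where }\mu=\frac{\beta q}{r\sqrt{1-q^2}}.
\]

\emph{Step 3: the likelihood ratio.} The variables $q^2$ and $r^2$ have laws $\mathrm{Beta}(k/2,d/2)$ and $\mathrm{Beta}(d/2,(k-1)/2)$. Since $k,d\to\infty$, the ratios $nq^2/k$, $n(1-q^2)/d$ and $nr^2/d$ tend to one in probability. Because $d\ge3\eta m-1$ and $\beta\to0$, it follows that $\mu=o_P(1)$. By \eqref{eq:kn} and $(1+\eta)^2(1-3\eta)\le1-\eta$,
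\[
d\mu^2=(1+o_P(1))\beta^2kn/d\le(1-\eta+o_P(1))\,2\log(1/\delta).
\]
Also $\sqrt d\,Y=O_P(1)$. So with $\Pr_1$-probability tending to one, the ratio of the two densities is
\[
\frac{d\Pr_0}{d\Pr_1}=\Big(\frac{1-(Y-\mu)^2}{1-Y^2}\Big)^{(d-3)/2}
\ge\exp\Big\{-\frac{1+o_P(1)}2\big(\sqrt d\,\mu+O_P(1)\big)^2\Big\}\ge\delta^{1-\eta/2}.
\]
Therefore $\delta\ge\Pr_0\{\text{reject}\}\ge(1/2-o(1))\,\delta^{1-\eta/2}$, which is impossible as $\delta\to0$. Since $\eta$ can be arbitrarily small, \eqref{eq:opt} follows. \qed

\end{document}
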